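\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Sweep}{Sweep}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{\bf Least squares co-factor analysis of citation networks}
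\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-factor analysis of a citation network fits a low-rank matrix to the upper triangle of the adjacency matrix, since the lower triangle would record citations from the past to the future. This fit is a non-convex problem whose minimum need not be attained. Existing guarantees either restrict the latent factors or deteriorate as the network grows. We give guarantees that do neither. First, one pass through the papers, in time nearly linear in the size of the network, returns $r$ co-factors whose squared error is at most $(r+1)/(r+1-k)$ times the best possible with $k \le r$ co-factors. Second, a polynomial time algorithm comes within a factor $1+\varepsilon$ of that optimum using $\mathcal O(k)$ co-factors, a number that depends neither on $\varepsilon$ nor on the number of papers $n$. Third, when citation probabilities are at most $\rho$, a spectral method estimates them on the observed triangle at the minimax rate $\min(\rho nk, \rho^2n^2)$. The rate has no logarithmic loss and holds at every sparsity level, without clipping and without assumptions on the incoherence, strength or independence of the factors. The last two results rest on a new inequality, which extends the bound $\|X\|_* \le \sqrt{\rank X}\,\|X\|_F$ to triangular parts of low-rank matrices. All three upper bounds carry over to arbitrary monotone patterns of missing data.
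\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a corpus of $n$ papers, listed from newest to oldest, and the matrix $A$ that records which paper cites which. Only the upper triangle of $A$ says anything about the content of the papers. To summarize the corpus by $k$ topics, we would like to find the rank $k$ matrix that is closest to $A$ on that triangle. If all of $A$ were observed, a singular value decomposition would solve this problem for every input. Nothing comparable is known for the triangle.

\citet{hayes2024} introduced this view of citation data, and fit the model to a quarter of a million statistics papers with the iterative imputation method of \citet{cho2019}. They supported their procedure with simulations and left three questions open. They knew of no consistency theory for the triangular pattern. They had to discard, or clip, the references of the oldest papers and the citations to the newest, and some of their findings changed with the amount of clipping. Finally, they assumed independent latent factors, although papers build on one another.

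We show that the fitting problem can be solved nearly optimally on every input, and that the citation probabilities can be estimated optimally with no clipping and with arbitrary factors. Let $\OPT_k$ be the infimum of the squared error on the triangle over matrices of rank at most $k$. Table \ref{tab:summary} lists our three procedures. Throughout, a fit with $r$ co-factors means a limit of triangular parts of rank $r$ matrices. Section \ref{subsec:order} explains why limits are needed, how to store them, and how to turn them into ordinary rank $r$ matrices with arbitrarily small extra error.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\hline
Procedure & Co-factors & Guarantee & Work \\
\hline
\texttt{CitationSweep} & any $r \ge k$ & loss $\le \frac{r+1}{r+1-k}\OPT_k$ & one pass, nearly linear \\[3pt]
\texttt{CitationRefit} & $\mathcal O(k)$ & loss $\le (1+\varepsilon)^2\OPT_k$ & $\mathrm{poly}(n)\log(2/\varepsilon)$ \\[3pt]
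\texttt{CitationDenoise} & $2k-1$ & risk $\mathcal O(\rho nk)$ & $\mathcal O(\log\log n)$ spectral rounds \\
\hline
\end{tabular}
\caption{The guarantees of Theorems \ref{thm:sweep}, \ref{thm:refit} and \ref{thm:minimax}.}
\label{tab:summary}
\end{table}

Two ideas drive these results. The first is to shrink a running low-rank summary of the data at each step. The total shrinkage then bounds the error of the fit from above and $\OPT_k$ from below, so that errors do not accumulate over the $n$ steps. The second is Theorem \ref{thm:bernstein}. It says, roughly, that a co-factor does most of its work at a single scale of citation lags, so that $k$ co-factors cannot be fully active at all $\log n$ scales at once.

Our problem is a case of low-rank approximation with missing entries, which is NP-hard for general patterns \citep{gillis2011}. The relative error algorithms of \citet{razenshteyn2016} take time exponential in the rank of the mask, which here is $n-1$. The closest result is that of \citet{musco2021}, who treat monotone patterns with rank $k\cdot\mathrm{poly}(\log n/\varepsilon)$ and an additive error. \citet{bhaskara2021} obtain additive error for general weights, with a rank that depends on the norm of the optimal matrix; here that norm can be infinite. To our knowledge, Theorems \ref{thm:sweep} and \ref{thm:refit} are the first relative error guarantees for the triangle in which neither the rank nor the approximation factor grows with $n$.

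The same problem arises in numerical linear algebra and systems theory, as approximation by quasiseparable matrices or by time-varying linear systems \citep{eidelman1999, dewilde1998}. There the optimal approximation theory concerns the Hankel norm, and the usual construction by successive truncation \citep{chandrasekaran2005} can lose a factor of order $n$ in squared error. For the related hierarchically semiseparable class, \citet{amsel2025} obtain a factor $\mathcal O(\log(n/k))$. An elementary benchmark is to bisect the triangle recursively and approximate each resulting rectangle separately. This reaches $\OPT_k$, but uses $k\lceil\log_2 n\rceil$ co-factors and pays a logarithm in risk.

Statistical work on monotone patterns comes mostly from causal panel data \citep{athey2021, bai2021, choi2023, yan2024}. It estimates the missing entries, and for this purpose assumes either a random pattern or a well-conditioned, fully observed corner with a strong signal. Our target is the observed triangle, for which no such assumption turns out to be needed.

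Several of our tools are borrowed. The shrinkage step is that of the Frequent Directions sketch \citep{liberty2013, ghashami2016}, where the ratio $(r+1)/(r+1-k)$ appears for fully observed matrices. \texttt{CitationRefit} combines the orthogonal greedy algorithm \citep{devore1996} with the alternation of approximate projections in \citet{hegde2015}. Theorem \ref{thm:bernstein} was suggested by the inequality of \citet{pekarskii1985}, which bounds a Besov norm of a rational function of degree $k$ by a multiple of $\sqrt k$ times its $H^2$ norm. Ours is a time-varying analogue, proved without complex analysis.

\subsection*{Notation}

Let $\U$ be the space of strictly upper triangular $n\times n$ matrices, and let $P_U$ be the projection onto $\U$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The submatrix of $X$ with rows in $I$ and columns in $J$ is $X_{I,J}$, and $a{:}b=\{a,\dots,b\}$. The number of non-zero entries of $A$ is $\nnz(A)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Running times count real arithmetic operations, with an exact eigendecomposition or singular value decomposition of an $m\times m$ matrix charged $\mathcal O(m^3)$. The Appendix contains the proofs.

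\section{Model}
\label{sec:model}

\subsection{Co-factor model}

In the co-factor model \citep{rohe2023, hayes2024}, the rows of $Z\in\R^{n\times k}$ describe how papers cite and the rows of $Y\in\R^{n\times k}$ describe how they are cited. Given these and a mixing matrix $B\in\R^{k\times k}$, citations are independent, and paper $i$ cites an older paper $j$ with probability $(ZBY^T)_{ij}$. We treat $Z$, $B$ and $Y$ as arbitrary fixed matrices. Our results therefore hold conditionally on the factors, however these depend on each other or on time.

\subsection{Chronological observation mechanism}

Paper $i$ can cite paper $j$ only if $i<j$. Thus $A\in\U$, and its expectation is $\cA=P_U(ZBY^T)$. For any $A\in\U$, the least squares value is
\begin{equation}
\label{eq:opt}
\OPT_k(A)=\inf_{\rank L\le k}\|A-P_U(L)\|_F^2 .
\end{equation}

\begin{remark}
\label{rem:monotone}
A pattern of observed entries in an $n_1\times n_2$ matrix is \emph{monotone} if the sets of columns observed in the different rows are nested. Tied publication dates, dropout in longitudinal studies and staggered adoption in panels all give monotone patterns. These reduce to the triangle. Merge the rows and columns into one list of length $n=n_1+n_2$ in which row $i$ precedes column $j$ exactly when $(i,j)$ is observed. Put each observation in the corresponding position of an $n\times n$ matrix, and put zeroes elsewhere. Padding a fit with zeroes preserves its rank and loss, and restricting a fit to the original rows and columns increases neither. Hence all of our upper bounds apply to monotone patterns.
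\end{remark}

\subsection{What the upper triangle determines}
\label{subsec:order}

\begin{definition}
For $X\in\U$ and $1\le t<n$, let $X^{(t)}=X_{1:t,\,(t+1):n}$ be the block of citations that cross date $t$. The \emph{order} of $X$ is $\ord(X)=\max_t\rank X^{(t)}$, and $\Q_k=\{X\in\U:\ord(X)\le k\}$.
\end{definition}

Order is subadditive, and $\Q_k$ is closed. The following description of $\Q_k$ is essentially classical \citep{dewilde1998, eidelman1999, vandebril2005}.

\begin{proposition}
\label{prop:order}
For $X\in\U$, the following are equivalent.
\begin{enumerate}
\item[(a)] $X\in\Q_k$.
\item[(b)] There are vectors $z_i,y_j\in\R^k$ and matrices $B_t\in\R^{k\times k}$ such that
\begin{equation}
\label{eq:evolving}
X_{ij}=z_i^TB_{i+1}B_{i+2}\cdots B_{j-1}\,y_j\qquad\text{for all } i<j.
\end{equation}
\item[(c)] $X$ is a limit of matrices $P_U(L)$ with $\rank L\le k$.
\end{enumerate}
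In particular, $\OPT_k(A)=\min_{X\in\Q_k}\|A-X\|_F^2$.
\end{proposition}

Equation \eqref{eq:evolving} is a model of evolving topics. The matrix $B_t$ relates the topics just before and just after date $t$, so topics may age, drift, split, merge, appear and disappear. At most $k$ are in use at any date, but the corpus as a whole may contain many more. Proposition \ref{prop:order} says that the static co-factor model approximates all of these models arbitrarily well. Our algorithms return fits in the form \eqref{eq:evolving}, and the proof of (c) converts them into rank $k$ matrices explicitly.

\begin{example}
\label{ex:blowup}
Let $n=4$, let $A_{12}=A_{34}=1$, and let all other entries be zero. There is one recent topic and one old topic, and $\ord(A)=1$. A rank one matrix satisfies $L_{32}L_{14}=L_{12}L_{34}$. If $P_U(L)\to A$, then $L_{14}\to0$ and hence $|L_{32}|\to\infty$. So the infimum in \eqref{eq:opt} is not attained. Good fits join two unrelated topics in one factor, and impute an arbitrarily large citation from the past to the future. This may be one reason for the sensitivity to clipping reported by \citet{hayes2024}. It also shows why a guarantee that covers all factors has to be stated on the observed triangle.
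\end{example}

\section{Spectral estimation}
\label{sec:algorithm}

\subsection{The algorithm}

\texttt{CitationSweep} takes $A\in\U$ and an integer $r\ge1$. It maintains an $r\times t$ matrix $W_t$ that compresses the first $t$ rows of $A$. Starting from the empty $r\times 0$ matrix $W_0$, it does the following for $t=1,\dots,n-1$.
\begin{enumerate}
\item Add paper $t$. Put $\widetilde W_t=\diag(W_{t-1},1)\in\R^{(r+1)\times t}$ and $\widetilde S_t=\widetilde W_tA^{(t)}$.
\item Compute the eigenvalues $s_1\ge\dots\ge s_{r+1}$ and orthonormal eigenvectors $u_1,\dots,u_{r+1}$ of $\widetilde S_t\widetilde S_t^T$. Put $\delta_t=s_{r+1}$.
\item Shrink. Let $Q_t\in\R^{r\times(r+1)}$ have rows $\sqrt{1-\delta_t/s_a}\;u_a^T$ for $a=1,\dots,r$, where $0/0=0$. Put $W_t=Q_t\widetilde W_t$.
\item Output the column $\widehat X_{1:t,\,t+1}=W_t^TW_t\,A_{1:t,\,t+1}$.
\end{enumerate}
We write $\widehat X=\Sweep_r(A)$. The matrices $W_t$ and $\widetilde S_t$ never need to be formed.

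\begin{theorem}
\label{thm:sweep}
For every $A\in\U$, the matrix $\widehat X=\Sweep_r(A)$ belongs to $\Q_r$, and for every $k\le r$,
\begin{equation*}
\|A-\widehat X\|_F^2\;\le\;(r+1)\sum_t\delta_t\;\le\;\frac{r+1}{r+1-k}\,\OPT_k(A).
\end{equation*}
It can be computed in the form \eqref{eq:evolving} with $\mathcal O\big((\nnz(A)+n)\,r^2\log n+nr^3\big)$ operations. If $A$ is itself given in the form \eqref{eq:evolving} with dimension $K$, then $\mathcal O(n(K+r)^3)$ operations suffice.
\end{theorem}

The approximation factor is $k+1$ with exactly $k$ co-factors, $2$ with $2k-1$ co-factors, and $1+\varepsilon$ with $k+\lceil k/\varepsilon\rceil-1$ co-factors. The sweep also returns the lower bound $(r+1-k)\sum_t\delta_t$ on $\OPT_k(A)$, against which any other fit can be checked.

The shrinkage is essential. Suppose that $r=1$, that the newest paper cites one of the two oldest papers with weight $2$, and that each of the next $n-3$ papers cites the other with weight $1$. Plain truncation keeps the first direction throughout and loses $n-3$, whereas $\OPT_1\le4$.

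\subsection{A nuclear norm inequality for triangular matrices}
\label{subsec:inequality}

When the data are noisy, $\OPT_k$ consists mostly of noise, and a fixed approximation factor says little about the signal. For full matrices, sharper results rest on the bound $\|X\|_*\le\sqrt{\rank X}\,\|X\|_F$. That bound is of no use for $X\in\Q_k$, whose rank can be $n-1$. To state a replacement, we cut the triangle into blocks whose size is comparable to their distance from the diagonal, as in hierarchical matrices \citep{hackbusch1999}.

\begin{definition}
\label{def:blocks}
Each entry $(i,i+1)$ is a block of side $1$. If $j\ge i+2$, let $m$ be the largest of $1,2,4,\dots$ such that $\lceil j/m\rceil-\lceil i/m\rceil\ge2$. The block containing $(i,j)$ has side $m$, and consists of all $(i',j')$ with $\lceil i'/m\rceil=\lceil i/m\rceil$ and $\lceil j'/m\rceil=\lceil j/m\rceil$. We write $m_b$ for the side of block $b$ and $X_b$ for the corresponding submatrix.
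\end{definition}

By maximality of $m$, the difference $\lceil j/m\rceil-\lceil i/m\rceil$ is $2$ or $3$. The blocks therefore partition the triangle, and each row meets at most three blocks of each side. A block $I\times J$ of side $m$ has $|J|\le|I|=m$ and $\max J-\max I\le3m$.

\begin{theorem}
\label{thm:bernstein}
Every $X\in\U$ satisfies
\begin{equation*}
\sum_b\sqrt{m_b}\,\|X_b\|_*\;\le\;61\,\Big(\sum_{t=1}^{n-1}\rank X^{(t)}\Big)^{1/2}\,\|X\|_F .
\end{equation*}
\end{theorem}

For $X\in\Q_k$ the right side is at most $61\sqrt{nk}\,\|X\|_F$. Using only that each block has rank at most $k$ gives $\sqrt{nk\log n}$ in place of $\sqrt{nk}$, and nothing better follows from that fact alone.

There is also a version that does not mention $n$. For $R\in\U$, let $R[a,b]$ be the principal submatrix on $a{:}b$, and define
\begin{equation}
\label{eq:var}
\|R\|_\var^2=\max_{1=t_0<t_1<\dots<t_l=n}\ \sum_{p=1}^l\big\|R[t_{p-1},t_p]\big\|^2 .
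\end{equation}

\begin{proposition}
\label{prop:variation}
For all $R\in\U$ and $X\in\Q_k$, we have $\langle R,X\rangle\le122\sqrt k\,\|R\|_\var\,\|X\|_F$.
\end{proposition}

\subsection{Reaching the least squares optimum}

The norm \eqref{eq:var} can be computed by dynamic programming. Its square is $g(n)$, where
\begin{equation}
\label{eq:dp}
g(1)=0,\qquad g(b)=\max_{a<b}\big\{g(a)+\|R[a,b]\|^2\big\}.
\end{equation}
Take an optimal partition, replace each $R[t_{p-1},t_p]$ by the strictly upper triangular part of its best rank one approximation, and set all other entries to zero. Call the result $G(R)$. The pieces have disjoint supports and each date is crossed by only one of them, so
\begin{equation}
\label{eq:atom}
G(R)\in\Q_1,\qquad\langle R,G(R)\rangle=\|R\|_\var^2,\qquad\|G(R)\|_F\le\|R\|_\var .
\end{equation}
Thus $G(R)$ plays the part of a leading singular component.

\texttt{CitationRefit} starts from $X_0=\Sweep_{2k-1}(A)$. With $q=C_1k$ for a large absolute integer $C_1$, it repeats the following for $s=0,\dots,N-1$.
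\begin{enumerate}
\item Put $R=A-X_s$ and $H_0=0$. For $p=1,\dots,q$, let $G_p=G(R-H_{p-1})$, and let $H_p$ be the orthogonal projection of $R$ onto the span of $G_1,\dots,G_p$.
\item Put $\widetilde X_s=X_s+H_q$ and $X_{s+1}=\Sweep_{2k-1}(\widetilde X_s)$.
\end{enumerate}
It returns the candidate $\widetilde X_s$ that is closest to $A$.

\begin{theorem}
\label{thm:refit}
Let $A\in\U$, $1\le k\le n$, $0<\varepsilon<1$ and $N=\lceil\log_2(1/\varepsilon)\rceil$. Then \texttt{CitationRefit} uses $N\cdot\mathrm{poly}(n)$ operations and returns a matrix $\widehat X$ with
\begin{equation*}
\ord(\widehat X)\le Ck\qquad\text{and}\qquad\|A-\widehat X\|_F\le(1+\varepsilon)\sqrt{\OPT_k(A)} .
\end{equation*}
\end{theorem}

The proof shows that each round either matches the optimal loss or halves the distance to an optimal fit.

\section{Statistical guarantees}
\label{sec:statistics}

When the noise level is known, a cheaper iteration suffices. For $\lambda>0$, let $\mathcal T_\lambda(R)$ act on each block $R_b$ by keeping its leading $3k$ singular components and replacing each singular value $\sigma$ by $(\sigma-\lambda\sqrt{m_b})_+$. \texttt{CitationDenoise} computes
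\begin{equation*}
X_0=\Sweep_{2k-1}(A),\qquad X_{s+1}=\Sweep_{2k-1}\big(X_s+\mathcal T_\lambda(A-X_s)\big),
\end{equation*}
and returns $\widehat X=X_N\in\Q_{2k-1}$, where $N=\lceil\log_2\log_2n\rceil$.

\begin{proposition}
\label{prop:denoise}
Suppose that $A=X^*+E+F$ with $X^*\in\Q_k$ and $E,F\in\U$, and that $\|E_b\|\le\lambda\sqrt{m_b}$ for every block $b$. Then \texttt{CitationDenoise} satisfies
$\|\widehat X-X^*\|_F^2\le C\big(\lambda^2nk+\|F\|_F^2\big)$.
\end{proposition}

Sparse networks need the usual trimming of high degrees, which we apply block by block. Given an upper bound $\rho$ on the citation probabilities, set a block of side $m$ to zero if $\rho m<1$. Otherwise, set to zero those of its rows and columns that contain more than $20\rho m$ ones. Call the result $A^\circ$.

\begin{theorem}
\label{thm:minimax}
There is an absolute constant $C_0$ such that the following hold for $1\le k\le n/2$ and $0<\rho\le1$. Let $A\in\U$ have independent entries and expectation $\cA$.
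\begin{enumerate}
\item[(a)] Suppose that the entries are Bernoulli with $\cA_{ij}\le\rho$. Then \texttt{CitationDenoise}, applied to $A^\circ$ with $\lambda=C_0\sqrt\rho$, satisfies
\begin{equation*}
\E\|\widehat X-\cA\|_F^2\le C\big(\rho nk+\OPT_k(\cA)\big).
\end{equation*}
\item[(b)] In the setting of (a), every estimator has risk at least $c\min(\rho nk,\rho^2n^2)$ at some $\cA=P_U(L)$ with $\rank L\le k$ and $0\le L_{ij}\le\rho$.
\item[(c)] Suppose instead that the entries of $A-\cA$ have sub-Gaussian norm at most $\tau$. Then \texttt{CitationDenoise}, applied to $A$ with $\lambda=C_0\tau$, satisfies $\E\|\widehat X-\cA\|_F^2\le C\big(\tau^2nk+\OPT_k(\cA)\big)$.
\end{enumerate}
\end{theorem}

Under the co-factor model, and under the evolving topic model \eqref{eq:evolving}, we have $\OPT_k(\cA)=0$. The zero estimator has risk at most $\rho^2n^2$. Hence the minimax rate in both models is $\min(\rho nk,\rho^2n^2)$, and allowing topics to evolve costs only a constant factor. With $\rho=d/n$, the minimax risk divided by $\rho^2n^2$ is of order $\min(k/d,1)$. It vanishes exactly when $d/k\to\infty$, however slowly.

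\begin{remark}
To obtain exactly $k$ co-factors, apply $\Sweep_k$ to $\widehat X$. If $\cA\in\Q_k$, Theorem \ref{thm:sweep} shows that this multiplies $\|\widehat X-\cA\|_F$ by at most $1+\sqrt{k+1}$, so the rate is unchanged for fixed $k$. Applying $\Sweep_r$ with $r+1\ge(1+\eta)k$ multiplies it by at most $1+\sqrt{1+1/\eta}$, for every $k$.
\end{remark}

\begin{remark}
Suppose that $\cA=P_U(ZBY^T)$ and that $\cA^{(t)}$ has $k$th singular value $\sigma>0$. Its singular subspaces are then the column spaces of the first $t$ rows of $Z$ and of the last $n-t$ rows of $Y$. A best rank $k$ approximation of $\widehat X^{(t)}$ lies within $2\|\widehat X-\cA\|_F$ of $\cA^{(t)}$, so it recovers each subspace with Frobenius $\sin\Theta$ error at most $2\|\widehat X-\cA\|_F/\sigma$. A single fit does this for all such dates at once. For fixed $\rho$ and $k$, and $\sigma$ of order $n$, the error is of order $n^{-1/2}$, which is the rate that \citet{hayes2024} observed in simulations of their estimator.
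\end{remark}

\begin{remark}
Each block of $A-X_s$ is sparse plus low-rank, and multiplying every block by a vector costs $\mathcal O(\nnz(A)+nk\log n)$ in total. Only $\mathcal O(\log n)$ blocks cross any date, so the input to each later sweep has the form \eqref{eq:evolving} with dimension $\mathcal O(k\log n)$. Apart from the truncated singular value decompositions, a round therefore costs $\mathcal O(n(k\log n)^3)$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

We have shown that chronological missingness costs only constant factors, both in fitting a low-rank model and in estimating it on the observed entries, provided that the number of co-factors may grow by a constant factor. Clipping and conditions on a corner block matter for extrapolating to the lower triangle, but neither task studied here needs them.

Our results have several limits. They are theoretical, and we have not run the algorithms on data. The constant in Theorem \ref{thm:sweep} is small, but those that our proofs give in Theorems \ref{thm:refit} and \ref{thm:minimax} are very large. We do not analyze the \texttt{CitationImpute} iteration of \citet{hayes2024} or the varimax step that follows it. A uniform bound $\rho$ is also crude when a few papers receive most of the citations, and a version of Theorem \ref{thm:minimax} that adapts to degrees would be useful. The main algorithmic question left open is whether the factor $k+1$ can be replaced by an absolute constant when exactly $k$ co-factors are required.

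\begin{thebibliography}{99}
\small

\bibitem[Amsel et~al.(2025)]{amsel2025}
Amsel, N., T.~Chen, F.~Duman~Keles, D.~Halikias, C.~Musco, C.~Musco, and D.~Persson (2025). Quasi-optimal hierarchically semi-separable matrix approximation. arXiv preprint.

\bibitem[Athey et~al.(2021)]{athey2021}
Athey, S., M.~Bayati, N.~Doudchenko, G.~Imbens, and K.~Khosravi (2021). Matrix completion methods for causal panel data models. \emph{Journal of the American Statistical Association} 116, 1716--1730.

\bibitem[Bai and Ng(2021)]{bai2021}
Bai, J. and S.~Ng (2021). Matrix completion, counterfactuals, and factor analysis of missing data. \emph{Journal of the American Statistical Association} 116, 1746--1763.

\bibitem[Bhaskara et~al.(2021)]{bhaskara2021}
Bhaskara, A., A.~K. Ruwanpathirana, and M.~Wijewardena (2021). Additive error guarantees for weighted low rank approximation. In \emph{International Conference on Machine Learning}.

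\bibitem[Chandrasekaran et~al.(2005)]{chandrasekaran2005}
Chandrasekaran, S., P.~Dewilde, M.~Gu, T.~Pals, X.~Sun, A.-J. van~der Veen, and D.~White (2005). Some fast algorithms for sequentially semiseparable representations. \emph{SIAM Journal on Matrix Analysis and Applications} 27, 341--364.

\bibitem[Cho et~al.(2019)]{cho2019}
Cho, J., D.~Kim, and K.~Rohe (2019). Intelligent initialization and adaptive thresholding for iterative matrix completion. \emph{Journal of Computational and Graphical Statistics} 28, 323--333.

\bibitem[Choi and Yuan(2023)]{choi2023}
Choi, J. and M.~Yuan (2023). Matrix completion when missing is not at random and its applications in causal panel data models. arXiv:2308.02364.

\bibitem[DeVore and Temlyakov(1996)]{devore1996}
DeVore, R.~A. and V.~N. Temlyakov (1996). Some remarks on greedy algorithms. \emph{Advances in Computational Mathematics} 5, 173--187.

\bibitem[Dewilde and van~der Veen(1998)]{dewilde1998}
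Dewilde, P. and A.-J. van~der Veen (1998). \emph{Time-Varying Systems and Computations}. Kluwer.

\bibitem[Eidelman and Gohberg(1999)]{eidelman1999}
Eidelman, Y. and I.~Gohberg (1999). On a new class of structured matrices. \emph{Integral Equations and Operator Theory} 34, 293--324.

\bibitem[Ghashami et~al.(2016)]{ghashami2016}
Ghashami, M., E.~Liberty, J.~M. Phillips, and D.~P. Woodruff (2016). Frequent Directions: Simple and deterministic matrix sketching. \emph{SIAM Journal on Computing} 45, 1762--1792.

\bibitem[Gillis and Glineur(2011)]{gillis2011}
Gillis, N. and F.~Glineur (2011). Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM Journal on Matrix Analysis and Applications} 32, 1149--1165.

\bibitem[Hackbusch(1999)]{hackbusch1999}
Hackbusch, W. (1999). A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I. \emph{Computing} 62, 89--108.

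\bibitem[Hayes and Rohe(2024)]{hayes2024}
Hayes, A. and K.~Rohe (2024). Co-factor analysis of citation networks. \emph{Journal of Computational and Graphical Statistics}, doi:10.1080/10618600.2024.2394464.

\bibitem[Hegde et~al.(2015)]{hegde2015}
Hegde, C., P.~Indyk, and L.~Schmidt (2015). Approximation algorithms for model-based compressive sensing. \emph{IEEE Transactions on Information Theory} 61, 5129--5147.

\bibitem[Koltchinskii et~al.(2011)]{koltchinskii2011}
Koltchinskii, V., K.~Lounici, and A.~B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{The Annals of Statistics} 39, 2302--2329.

\bibitem[Le et~al.(2017)]{le2017}
Le, C.~M., E.~Levina, and R.~Vershynin (2017). Concentration and regularization of random graphs. \emph{Random Structures \& Algorithms} 51, 538--561.

\bibitem[Liberty(2013)]{liberty2013}
Liberty, E. (2013). Simple and deterministic matrix sketching. In \emph{ACM SIGKDD Conference on Knowledge Discovery and Data Mining}.

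\bibitem[Musco et~al.(2021)]{musco2021}
Musco, C., C.~Musco, and D.~P. Woodruff (2021). Simple heuristics yield provable algorithms for masked low-rank approximation. In \emph{Innovations in Theoretical Computer Science}.

\bibitem[Pekarskii(1985)]{pekarskii1985}
Pekarskii, A.~A. (1985). Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation. \emph{Mathematics of the USSR-Sbornik} 52, 557--574.

\bibitem[Razenshteyn et~al.(2016)]{razenshteyn2016}
Razenshteyn, I., Z.~Song, and D.~P. Woodruff (2016). Weighted low rank approximations with provable guarantees. In \emph{ACM Symposium on Theory of Computing}.

\bibitem[Rohe and Zeng(2023)]{rohe2023}
Rohe, K. and M.~Zeng (2023). Vintage factor analysis with Varimax performs statistical inference. \emph{Journal of the Royal Statistical Society Series B} 85, 1037--1060.

\bibitem[Vandebril et~al.(2005)]{vandebril2005}
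Vandebril, R., M.~Van~Barel, and N.~Mastronardi (2005). A note on the representation and definition of semiseparable matrices. \emph{Numerical Linear Algebra with Applications} 12, 839--858.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Yan and Wainwright(2024)]{yan2024}
Yan, Y. and M.~J. Wainwright (2024). Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.

\end{thebibliography}

\appendix

\section{Proofs}

For $X\in\U$, let $V_t$ be the row space of $X^{(t)}$, whose vectors are indexed by $(t+1){:}n$. Let $P_t$ be the orthogonal projection onto $V_t$. We will repeatedly use the following consequence of the definition of $X^{(t)}$:
\begin{equation}
\label{eq:nested}
\text{if $t\le u<n$ and $v\in V_t$, then the restriction of $v$ to $(u+1){:}n$ lies in $V_u$.}
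\end{equation}

\subsection{Proof of Proposition \ref{prop:order}}

\begin{proof}
Assume (a), and choose $k\times(n-t)$ matrices $O_t$ whose rows span $V_t$. By \eqref{eq:nested}, we can write
\begin{equation}
\label{eq:O}
O_t=[\,y_{t+1},\ B_{t+1}O_{t+1}\,]\quad(t<n-1),\qquad O_{n-1}=y_n,
\end{equation}
for suitable $y_{t+1}$ and $B_{t+1}$. The last row of $X^{(i)}$ equals $z_i^TO_i$ for some $z_i$. Expanding \eqref{eq:O} gives (b).

Assume (b). Replace each $B_t$ by $B_t+\eta I$, which is invertible for all small $\eta>0$, and let $F_t$ be the product of these matrices from index $2$ to index $t$, with $F_1=I$. The right side of \eqref{eq:evolving} becomes $(z_i^TF_i^{-1})(F_{j-1}y_j)$, which is the $(i,j)$ entry of a matrix of rank at most $k$. Letting $\eta\to0$ gives (c).

Finally, (c) implies (a), because $P_U(L)^{(t)}$ is a submatrix of $L$ and rank cannot increase in a limit.
\end{proof}

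\subsection{Proof of Theorem \ref{thm:sweep}}

\begin{proof}
Put $S_t=W_tA^{(t)}=Q_t\widetilde S_t$. Let $c_t$ be the first column of $S_t$, and let $a_t^T$ be the last row of $A^{(t)}$. Then $\widetilde S_t$ is obtained from $S_{t-1}$ by deleting the column $c_{t-1}$ and appending the row $a_t^T$, where $S_0=0$ and $c_0=0$.

\emph{Order.} Write $Q_t=[D_t,\,b_t]$ with $D_t\in\R^{r\times r}$. Column $i$ of $W_t$ is $D_t\cdots D_{i+1}b_i$, and $\widehat X_{1:t,\,t+1}=W_t^Tc_t$. Hence
\begin{equation*}
\widehat X_{ij}=b_i^TD_{i+1}^T\cdots D_{j-1}^T\,c_{j-1}.
\end{equation*}
This has the form \eqref{eq:evolving}, so $\widehat X\in\Q_r$.

\emph{The first inequality.} If $\delta_t>0$, then $I-Q_t^TQ_t=\sum_{a=1}^{r+1}(\delta_t/s_a)u_au_a^T$. The vectors $\widetilde S_t^Tu_a/\sqrt{s_a}$ are orthonormal, so
\begin{equation}
\label{eq:shrink}
\widetilde S_t^T\widetilde S_t-S_t^TS_t=\delta_t\Pi_t,
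\end{equation}
where $\Pi_t$ is an orthogonal projection of rank $r+1$. If $\delta_t=0$, then $I-Q_t^TQ_t=u_{r+1}u_{r+1}^T$ and $\widetilde S_t^Tu_{r+1}=0$, so the left side of \eqref{eq:shrink} vanishes. In either case, taking traces gives
\begin{equation*}
\|S_t\|_F^2=\|S_{t-1}\|_F^2-\|c_{t-1}\|^2+\|a_t\|^2-(r+1)\delta_t .
\end{equation*}
Since $S_{n-1}=c_{n-1}$, summing over $t$ yields $\|A\|_F^2-\sum_t\|c_t\|^2=(r+1)\sum_t\delta_t$.

Each $Q_t$ is a contraction, and hence so is each $W_t$. Thus $0\preceq I-W_t^TW_t\preceq I$, and the column $\alpha=A_{1:t,\,t+1}$ satisfies
\begin{equation*}
\|\alpha-W_t^TW_t\alpha\|^2\le\alpha^T(I-W_t^TW_t)\alpha=\|\alpha\|^2-\|c_t\|^2 .
\end{equation*}
Summing over columns gives $\|A-\widehat X\|_F^2\le(r+1)\sum_t\delta_t$.

\emph{The second inequality.} Let $X\in\Q_k$ have row spaces $V_t$ and projections $P_t$, and let $x_t^T$ be the last row of $X^{(t)}$. Put $\Phi_0=0$ and $\Phi_t=\|S_t(I-P_t)\|_F^2$, the sum of the squared distances from the rows of $S_t$ to $V_t$. By \eqref{eq:nested}, a row of $S_{t-1}$ with its first coordinate deleted is no farther from $V_t$ than the whole row is from $V_{t-1}$. Also $x_t\in V_t$. Therefore
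\begin{equation*}
\|\widetilde S_t(I-P_t)\|_F^2\le\Phi_{t-1}+\|a_t-x_t\|^2 .
\end{equation*}
When $\delta_t>0$ we have $\tr(\Pi_t(I-P_t))\ge r+1-k$. So \eqref{eq:shrink} gives
\begin{equation*}
\Phi_t\le\Phi_{t-1}+\|a_t-x_t\|^2-(r+1-k)\delta_t .
\end{equation*}
Summing and using $\Phi_{n-1}\ge0$, we obtain $(r+1-k)\sum_t\delta_t\le\|A-X\|_F^2$. Now minimize over $X$.

\emph{Running time.} We need only the $Q_t$ and the $c_t$. The matrix $S_tS_t^T=\diag(s_a-\delta_t)_{a\le r}$ is known after step $t$. The Gram matrix of $\widetilde S_{t+1}$ has diagonal blocks $S_tS_t^T-c_tc_t^T$ and $\|a_{t+1}\|^2$, and off-diagonal block $\sum_{j>t+1}A_{t+1,j}(S_t)_{\cdot j}$. So at most $\nnz(A)+n$ columns of the matrices $S_t$ are ever requested. Columns evolve by $(S_t)_{\cdot j}=D_t(S_{t-1})_{\cdot j}+b_tA_{tj}$. Store each column as of its last non-zero entry $A_{tj}$, and store the product of the $D_t$ over each completed dyadic interval. A request is then answered with $\mathcal O(\log n)$ matrix-vector products. The $\mathcal O(n)$ stored products and the eigendecompositions cost $\mathcal O(nr^3)$.

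If $A$ has the form \eqref{eq:evolving}, define $O_t$ by \eqref{eq:O}. First compute the matrices $\Gamma_t=O_tO_t^T$ backwards from $\Gamma_t=y_{t+1}y_{t+1}^T+B_{t+1}\Gamma_{t+1}B_{t+1}^T$. Then $\widetilde S_t=\widetilde M_tO_t$ and $S_t=M_tO_t$, where $\widetilde M_t$ stacks $M_{t-1}B_t$ on $z_t^T$, $M_t=Q_t\widetilde M_t$ and $M_0=0$. Each step needs only $\widetilde M_t\Gamma_t\widetilde M_t^T$ and $c_t=M_ty_{t+1}$, at a cost of $\mathcal O((K+r)^3)$.
\end{proof}

By Theorem \ref{thm:sweep} and the triangle inequality, all $X\in\U$ and $X^*\in\Q_k$ satisfy
\begin{equation}
\label{eq:round}
\|\Sweep_{2k-1}(X)-X^*\|_F\le(1+\sqrt2)\,\|X-X^*\|_F\le\tfrac52\|X-X^*\|_F .
\end{equation}

\subsection{Proof of Theorem \ref{thm:bernstein}}

The main step shows that, on average over $t$, the projection $P_t$ has little mass on pairs of coordinates at very different distances from $t$. For $t<j$, put
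\begin{equation*}
\kappa(t,j)=\sum_{i>t}P_t(i,j)^2\,\max\Big(\frac{i-t}{j-t},\frac{j-t}{i-t}\Big)^{1/2}.
\end{equation*}

\begin{lemma}
\label{lem:scales}
$\displaystyle\sum_{t<j}\kappa(t,j)\le6\sqrt2\,\sum_t\rank X^{(t)}$.
\end{lemma}

\begin{proof}
Fix $j$, and for $t<j$ put $\theta_t=P_t(j,j)=\sum_iP_t(i,j)^2$. We claim that
\begin{equation}
\label{eq:leverage}
\sum_{t<i\le u}P_t(i,j)^2\le\theta_u-\theta_t\qquad\text{for } t<u<j .
\end{equation}
Let $v$ be the restriction of column $j$ of $P_t$ to $(u+1){:}n$. Then $v\in V_u$ by \eqref{eq:nested}, and $v_j=\theta_t$. Hence
\begin{equation*}
\theta_u=\max_{w\in V_u}\big(2w_j-\|w\|^2\big)\ge2\theta_t-\|v\|^2=\theta_t+\sum_{t<i\le u}P_t(i,j)^2,
\end{equation*}
which proves \eqref{eq:leverage}. In particular, $\theta_t$ is nondecreasing in $t$.

We next bound
\begin{equation*}
\Sigma_j=\sum_{t<j}\ \sum_{t<i\le j}P_t(i,j)^2\sqrt{\frac{j-t}{i-t}} .
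\end{equation*}
The terms with $i>(t+j)/2$ contribute at most $\sqrt2\sum_t\theta_t$. For the other terms, the weight is decreasing in $i$, so \eqref{eq:leverage} and summation by parts give
\begin{equation*}
\sum_{t<i\le(t+j)/2}P_t(i,j)^2\sqrt{\frac{j-t}{i-t}}\le\sum_{t<i\le(t+j)/2}(\theta_i-\theta_{i-1})\sqrt{\frac{j-t}{i-t}} .
\end{equation*}
Sum this over $t$. For fixed $i$, the lag $h=i-t$ satisfies $1\le h\le j-i$, and $j-t\le2(j-i)$. The coefficient of $\theta_i-\theta_{i-1}$ is therefore at most
\begin{equation*}
\sum_{h=1}^{j-i}\sqrt{2(j-i)/h}\le2\sqrt2\,(j-i).
\end{equation*}
Moreover, $\sum_{i=2}^{j-1}(j-i)(\theta_i-\theta_{i-1})=\sum_{t<j}(\theta_t-\theta_1)\le\sum_{t<j}\theta_t$. Thus $\Sigma_j\le3\sqrt2\sum_{t<j}P_t(j,j)$.

Since $P_t$ is symmetric, $\sum_{t<j}\kappa(t,j)\le2\sum_j\Sigma_j\le6\sqrt2\sum_t\tr P_t$, where the first sum is over both $t$ and $j$. Finally, $\tr P_t=\rank X^{(t)}$.
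\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bernstein}]
Let $b=I\times J$ be a block of side $m$, and let
\begin{equation*}
T_b=\{\max I,\dots,\max I+\lceil m/2\rceil-1\}.
\end{equation*}
By Definition \ref{def:blocks}, all $i\in I$, $t\in T_b$ and $j\in J$ satisfy
\begin{equation}
\label{eq:geometry}
0\le t-i\le2m,\qquad m/2\le j-t\le3m .
\end{equation}
Choose $t\in T_b$ to minimize $\sum_{j\in J}\kappa(t,j)$. Put $\varphi(x)=\min(x,1/x)^{1/2}$, and let $\Omega$ be the diagonal matrix with entries $\varphi((j-t)/m)$ for $j>t$. The rows of $X_{I,\,(t+1):n}$ lie in $V_t$, so
\begin{equation*}
X_b=\big(X_{I,\,(t+1):n}\,\Omega^{1/2}\big)\big(\Omega^{-1/2}(P_t)_{\cdot,J}\big).
\end{equation*}
Let $\alpha_b$ and $\beta_b$ be the squared Frobenius norms of the two factors. Then $\|X_b\|_*\le\sqrt{\alpha_b\beta_b}$.

We first sum the $\alpha_b$. If $0<x\le y\le x+2$, then $\varphi(x)\le2\varphi(y)$, as one checks separately for $y\le1$, for $1\le y\le4$ and for $y\ge4$. By \eqref{eq:geometry},
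\begin{equation*}
\alpha_b\le2\sum_{i\in I}\sum_{j>i}\varphi\Big(\frac{j-i}{m}\Big)X_{ij}^2 .
\end{equation*}
Each row meets at most three blocks of each side. For any $h>0$, the sum of $\varphi(h/m)$ over powers of two $m$ is at most $2/(1-2^{-1/2})<7$. Hence $\sum_b\alpha_b\le42\|X\|_F^2$.

We now sum the $m_b\beta_b$. For $j\in J$ and $i>t$, \eqref{eq:geometry} gives
\begin{equation*}
\frac1{\varphi((i-t)/m)}\le\sqrt3\,\max\Big(\frac{i-t}{j-t},\frac{j-t}{i-t}\Big)^{1/2},
\end{equation*}
so $\beta_b\le\sqrt3\sum_{j\in J}\kappa(t,j)$. By the choice of $t$, and because $|T_b|\ge m/2$,
\begin{equation*}
m_b\beta_b\le2\sqrt3\sum_{(u,j)\in T_b\times J}\kappa(u,j).
\end{equation*}
A pair $(u,j)$ appears on the right for at most three blocks. Indeed, \eqref{eq:geometry} leaves at most three values of $m$, and once $m$ is fixed, $u$ determines $I$ and $j$ determines $J$. Lemma \ref{lem:scales} now gives $\sum_bm_b\beta_b\le36\sqrt6\sum_t\rank X^{(t)}$.

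The theorem follows from the Cauchy--Schwarz inequality, since $42\cdot36\sqrt6<61^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:variation}}

\begin{proof}
We use the variation of $R$ as a clock, a standard device for paths of finite variation. Let $g$ be as in \eqref{eq:dp}, let $M>0$, and put $\pi(t)=t+\lfloor Mg(t)\rfloor$. Then $\pi$ is strictly increasing, and for $i<j$,
\begin{equation*}
\pi(j)-\pi(i)\ge M\big(g(j)-g(i)\big)\ge M\,\|R[i,j]\|^2 .
\end{equation*}
Form matrices $R'$ and $X'$ of size $\pi(n)$ by moving each entry $(i,j)$ to $(\pi(i),\pi(j))$ and filling in zeroes. This preserves inner products, norms and order.

Apart from zero rows and columns, a non-zero block of $R'$ of side $m$ is a submatrix of some $R[i,j]$ with $\pi(j)-\pi(i)\le4m$. Its operator norm is therefore at most $2\sqrt{m/M}$. By Theorem \ref{thm:bernstein},
\begin{equation*}
\langle R,X\rangle\le\sum_b\|R'_b\|\,\|X'_b\|_*\le122\sqrt{\frac{k\,\pi(n)}{M}}\,\|X\|_F .
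\end{equation*}
As $M\to\infty$, we have $\pi(n)/M\to g(n)=\|R\|_\var^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:refit}}

\begin{proof}
Each candidate has order at most $2k-1+q\le Ck$. Each round uses one sweep, $q$ linear least squares fits, and $q$ evaluations of \eqref{eq:dp} with $\mathcal O(n^2)$ singular value decompositions apiece. It remains to bound the error.

Choose $C_1$ so that $\eta=122\sqrt{3/C_1}\le1/120$, and let $X^*\in\Q_k$ attain $\OPT_k(A)$. We may assume that $\|A-\widetilde X_s\|_F>\|A-X^*\|_F$ for every $s$, since otherwise we are done. Fix $s$, and put $\Delta=X^*-X_s\in\Q_{3k}$ and $R_p=R-H_p$.

Since $H_{p+1}$ is at least as close to $R$ as $H_p+G_{p+1}$ is, \eqref{eq:atom} gives
\begin{equation*}
\|H_{p+1}\|_F^2-\|H_p\|_F^2=\|R_p\|_F^2-\|R_{p+1}\|_F^2\ge2\langle R_p,G_{p+1}\rangle-\|G_{p+1}\|_F^2\ge\|R_p\|_\var^2 .
\end{equation*}
So some $p<q$ satisfies $\|R_p\|_\var^2\le\|H_q\|_F^2/q$. For this $p$, Proposition \ref{prop:variation} gives
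$\langle R_p,\Delta\rangle\le\eta\|H_q\|_F\|\Delta\|_F$.

Our assumption says that $\|R\|_F^2-\|H_q\|_F^2>\|R-\Delta\|_F^2$. Thus $\Delta\ne0$, and
\begin{equation*}
\|H_q\|_F^2<2\langle R,\Delta\rangle-\|\Delta\|_F^2\le\|H_p\|_F^2-\|H_p-\Delta\|_F^2+2\eta\|H_q\|_F\|\Delta\|_F .
\end{equation*}
The projections are nested, so $\|H_q\|_F^2-\|H_p\|_F^2=\|H_q-H_p\|_F^2$. It follows that
\begin{equation*}
\|H_q-\Delta\|_F^2\le2\|H_q-H_p\|_F^2+2\|H_p-\Delta\|_F^2<4\eta\|H_q\|_F\|\Delta\|_F .
\end{equation*}
The ratio $x=\|H_q-\Delta\|_F/\|\Delta\|_F$ therefore satisfies $x^2<(1+x)/30$, and so $x<1/5$. Since $H_q-\Delta=\widetilde X_s-X^*$, we conclude with \eqref{eq:round} that
\begin{equation*}
\|\widetilde X_s-X^*\|_F\le\tfrac15\|X_s-X^*\|_F,\qquad\|X_{s+1}-X^*\|_F\le\tfrac12\|X_s-X^*\|_F .
\end{equation*}
Also $\|X_0-X^*\|_F\le\frac52\sqrt{\OPT_k(A)}$ by \eqref{eq:round}. Hence $\|\widetilde X_{N-1}-X^*\|_F\le2^{-N}\sqrt{\OPT_k(A)}$, and the triangle inequality finishes the proof.
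\end{proof}

\subsection{Proof of Proposition \ref{prop:denoise}}

\begin{proof}
Let $\mathcal S$ be the blockwise soft thresholding map, defined like $\mathcal T_\lambda$ but without the restriction to $3k$ components. It is the proximal map of the convex function $\sum_b\lambda\sqrt{m_b}\|X_b\|_*$, so it is nonexpansive in Frobenius norm. Put $\Delta=X^*-X_s\in\Q_{3k}$ and $e_s=\|\Delta\|_F$. Then $A-X_s=\Delta+E+F$.

We first apply a standard bound \citep{koltchinskii2011} to $D=\mathcal S(\Delta+E)$. Fix a block and put $\mu=\lambda\sqrt{m_b}$. The matrix $\Gamma=\Delta_b+E_b-D_b$ satisfies $\|\Gamma\|\le\mu$ and $\langle\Gamma,D_b\rangle=\mu\|D_b\|_*\ge\langle E_b,D_b\rangle$. Hence
\begin{equation*}
\|D_b-\Delta_b\|_F^2=\langle E_b-\Gamma,D_b-\Delta_b\rangle\le\langle\Gamma-E_b,\Delta_b\rangle\le2\mu\|\Delta_b\|_* .
\end{equation*}
Summing over blocks, Theorem \ref{thm:bernstein} gives $\|D-\Delta\|_F^2\le122\lambda\sqrt{3nk}\,e_s$.

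Each block of $\mathcal T_\lambda(A-X_s)$ is a best rank $3k$ approximation of the same block of $\mathcal S(A-X_s)$, and $\rank\Delta_b\le3k$. Therefore
\begin{equation*}
\|\mathcal T_\lambda(A-X_s)-\Delta\|_F\le2\|\mathcal S(A-X_s)-\Delta\|_F\le2\|F\|_F+2\|D-\Delta\|_F .
\end{equation*}
By \eqref{eq:round}, $e_{s+1}\le5\|F\|_F+5(122\lambda\sqrt{3nk}\,e_s)^{1/2}$. Put $e_*=C(\|F\|_F+\lambda\sqrt{nk})$. For $C$ large enough,
\begin{equation*}
e_{s+1}\le\tfrac12\big(e_*+\sqrt{e_*e_s}\big),\qquad\text{and hence}\qquad\max(e_{s+1}/e_*,1)\le\max(e_s/e_*,1)^{1/2}.
\end{equation*}

A block $b=I\times J$ has $\|E_b\|_F^2\le|J|\,\lambda^2m_b=\lambda^2|I||J|$, so $\|E\|_F\le\lambda n$. By \eqref{eq:round}, $e_0\le\frac52(\lambda n+\|F\|_F)\le\sqrt n\,e_*$. Since $2^N\ge\log_2n$, we obtain $e_N\le\sqrt2\,e_*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

We use the following result of \citet[Theorem 1.1]{le2017}. Consider a random graph on $M$ vertices with independent edges of probabilities $p_{ij}$ and expected adjacency matrix $\bar G$, and let $d=M\max p_{ij}$. For every $\gamma\ge1$, the following holds with probability at least $1-M^{-\gamma}$. Choose any set of at most $10M/d$ vertices and reduce the weights of the edges incident to them in any way. If the resulting graph has adjacency matrix $G'$ and maximum degree $d'$, then $\|G'-\bar G\|\le C\gamma^{3/2}(\sqrt d+\sqrt{d'})$.

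\begin{proof}
(a) Call a block \emph{good} if $\|A_b^\circ-\cA_b\|\le C_0\sqrt{\rho m_b}$. Fix a block of side $m$ and put $\mu=\rho m$. If $\mu<1$, then $A_b^\circ=0$ and $\|\cA_b\|\le\mu\le\sqrt\mu$, so the block is good.

Suppose that $\mu\ge1$. By the Chernoff bound, a given row of the block contains more than $20\mu$ ones with probability at most $(e/20)^{20\mu}\le e^{-39\mu}$. The rows are independent. By the Chernoff bound again, the number of such rows exceeds $5m/\mu$ with probability at most
\begin{equation*}
\big(e\mu e^{-39\mu}/5\big)^{5m/\mu}\le e^{-m}.
\end{equation*}
The same holds for columns. View the block as a bipartite graph on $M=2m$ vertices, adding isolated vertices if necessary. Then $d\le2\mu$. Outside these two events, trimming affects at most $10m/\mu\le10M/d$ vertices, and it always leaves $d'\le20\mu$. The quoted result with $\gamma=3$ shows that, for $C_0$ large enough, the block is good with probability at least $1-Cm^{-3}$.

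Write $A^\circ-\cA=E+F_0$, where $E$ is supported on the good blocks and $F_0$ on the others. The entries of $F_0$ are bounded by one in absolute value, and there are at most $3n/m$ blocks of side $m$. Summing over powers of two,
\begin{equation*}
\E\|F_0\|_F^2\le\sum_{m\ge1/\rho}\frac{3n}{m}\cdot m^2\cdot Cm^{-3}\le Cn\rho^2 .
\end{equation*}
Let $X^*\in\Q_k$ attain $\OPT_k(\cA)$. Apply Proposition \ref{prop:denoise} to $A^\circ$ with $F=F_0+\cA-X^*$, and take expectations.

(b) This is Assouad's argument. Let $h=\lfloor n/2\rfloor$ and $w=\lfloor h/k\rfloor\ge h/(2k)$, and choose $k$ disjoint groups of $w$ columns from $(h+1){:}n$. Put $\theta=\frac18\min(\rho,\sqrt{\rho/w})$. For signs $\xi\in\{-1,1\}^{h\times k}$, let $L_{ij}=\rho/2+\theta\xi_{ia}$ if $i\le h$ and $j$ is in group $a$, and let $L_{ij}=0$ otherwise. Then $\rank L\le k$ and $0\le L_{ij}\le\rho$.

The Kullback--Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. So two sign patterns that differ in one place give laws with divergence at most $w(2\theta)^2/(9\rho/64)\le4/9$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\xi$, every guess of $\xi_{ia}$ is therefore wrong with probability at least $1/4$. Guess $\xi_{ia}$ by the sign of the average of $\widehat X_{ij}-\rho/2$ over group $a$. A wrong guess implies a squared error of at least $w\theta^2$ on those entries. The Bayes risk is thus at least
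\begin{equation*}
hk\,w\theta^2/4\ge c\min(\rho^2n^2,\rho nk).
\end{equation*}

(c) An $m\times m'$ matrix with independent centered entries of sub-Gaussian norm at most $\tau$ has operator norm at most $C\tau(\sqrt m+\sqrt{m'}+x)$ with probability at least $1-2e^{-x^2}$ \citep[Theorem 4.4.5]{vershynin2018}. So a block of side $m$ satisfies $\|A_b-\cA_b\|\le C_0\tau\sqrt m$ with probability at least $1-2e^{-m}$. Let $F_0$ be the restriction of $A-\cA$ to the blocks where this fails. Since $\E\|A_b-\cA_b\|_F^4\le C\tau^4m^4$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\E\|F_0\|_F^2\le\sum_m\frac{3n}{m}\cdot C\tau^2m^2e^{-m/2}\le C\tau^2n .
\end{equation*}
We conclude as in (a).
\end{proof}

\end{document}
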